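# SPARSE REPRESENTATIONS: RECOVERY AT LINEAR SPARSITY FOR THE ℓ1–ℓ1 CRITERION WITH GRADED DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fuchs's recovery condition for the $\ell_1$–$\ell_1$ criterion involves a dual vector of least $\ell_\infty$-norm, and was left without a counterpart in terms of sparsity. We give one for expander dictionaries whose columns have suitably graded norms. At any fixed redundancy, we obtain deterministic dictionaries with $n$ rows for which the condition holds for every vector with at most $\gamma n$ non-zero components, where $\gamma>0$ depends on the redundancy. This order is optimal, whereas the coherence bound for the least-squares criterion stops at order $\sqrt n$. For exact data we find the unique optimum and the exact range of tolerances that preserve the signs. Sparse, well-spread errors of any size are also tolerated. For nonnegative vectors and exact data, a second construction handles sparsity $k$ and $m\ge k$ columns with $O(k\log m/\log 2k)$ rows.

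## 1. INTRODUCTION

A sparse representation writes a signal $b$ with a few columns, or atoms, of an $n\times m$ dictionary $A$. When some reconstruction error is accepted, one would like the selected atoms to remain the right ones.

Fuchs [1] studied this question for the criterion

$$\min_x \|x\|_1\quad\text{s.t.}\quad \|Ax-b\|_1\le\rho,\qquad \rho>0. \tag{1}$$

Let $b=Ax_o$, let $I$ be the support of $x_o$, and let $s=\operatorname{sign}(x_o)$. Theorem 2 of [1] says that (1) recovers $I$ and $s$, for small enough $\rho$, if the atoms $a_i$, $i\in I$, are independent and

$$\begin{gathered}\text{some }\ \delta\in\arg\min\{\|\delta\|_\infty:\ a_i^T\delta=s_i,\ i\in I\}\\ \text{satisfies }\ |a_j^T\delta|<1\ \text{ for all } j\notin I.\end{gathered}\tag{2}$$

We count the independence as part of condition (2).

With a least-squares error, the analogous condition follows from $|I|<(1+1/\mu)/2$, where $\mu$ is the coherence of the normalized dictionary [2]. For $m\ge2n$ the Welch bound gives $\mu\ge1/\sqrt{2n}$, so this covers $|I|=O(\sqrt n)$. It is observed in [1] that no such sparsity bound is available for (1), for lack of a formula for $\delta$. Degraux, Peyré, Fadili and Jacques [3] later treated small noise, again under hypotheses on a least-norm dual vector.

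We show that, for suitably designed dictionaries, the problem in (2) can be solved explicitly, and that (2) then holds far beyond the square-root range.

- Theorem 1 gives an explicit sparsity condition for expanders with graded column norms. For exact data it yields (2), uniqueness, a formula for the optimum and the exact range of $\rho$. It also allows gross errors that touch at most one twentieth of the rows of each atom.
- Theorem 2 shows that, at fixed redundancy, this condition can cover all supports and signs with $|I|\le\gamma n$.
- Theorem 3 treats nonnegative $x_o$ and exact data at any redundancy. For sparsity $k$ it uses $O(k)$ rows when $m$ is polynomial in $k$.

The atoms in these dictionaries have unequal norms. Section 5 shows why this matters.

## 2. THE CRITERION

### 2.1 Notations

All atoms, and $x_o$, are non-zero. The *weight* of atom $j$ is $w_j=\|a_j\|_1$. Its set of non-zero rows is $N_j$, and $N(S)=\bigcup_{j\in S}N_j$. Two atoms *meet* if they share a non-zero row, so every atom meets itself. We put

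$$w=\min_{i\in I}w_i,\qquad R=\max_j w_j/\min_j w_j.$$

The canonical basis vectors are $e_j$, we take $s_j=0$ outside $I$, and $[q]=\{1,\dots,q\}$.

### 2.2 Optimality conditions

We scale dual vectors to lie in the unit cube, and look for $u$ and $c>0$ with

$$\|u\|_\infty\le1,\qquad a_i^Tu=cs_i\ \ (i\in I),\qquad |a_j^Tu|<c\ \ (j\notin I). \tag{3}$$

The following is the usual duality argument, as in Theorem 1 of [1].

**Lemma 1.** Assume (3). Let $x^*$ be supported in $I$, with $s_ix_i^*\ge0$ on $I$ and

$$u^T(b-Ax^*)=\|b-Ax^*\|_1=\rho.$$

Then $x^*$ is an optimum of (1). Every optimum $x$ is supported in $I$, satisfies $s^Tx=s^Tx^*$, and has $(b-Ax)_r=0$ wherever $|u_r|<1$. ⋄

*Proof:* Every feasible $x$ satisfies

$$c\|x\|_1\ge u^TAx\ge u^Tb-\|b-Ax\|_1\ge u^Tb-\rho.$$

These are equalities at $x^*$, and hence at every optimum. The first equality forces $x$ to vanish outside $I$ and gives $\|x\|_1=s^Tx$. The second gives the zeros of the residual. ⋄

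### 2.3 Recovery in closed form

Every $\delta$ that is feasible in (2) has $\|\delta\|_\infty\ge1/w$. A feasible vector that reaches this bound is therefore a minimizer, however it was found.

Let $b=Ax_o$. We say that $x_o$ is *recovered in closed form* if $I$ has a unique lightest atom $i$ and, with $\rho_o=w|x_{o,i}|$, the following hold.

1. Condition (2) is met by some $\delta$ with $\|\delta\|_\infty=1/w$.
2. For $0<\rho\le\rho_o$, the unique optimum of (1) is
$$x(\rho)=x_o-\frac{\rho}{w}\,s_ie_i. \tag{4}$$
3. For $\rho\ge\rho_o$, no optimum has sign vector $s$.

The signs are then recovered exactly when $0<\rho<\rho_o$. Uniqueness is asserted in [1], but it needs more than (2): take $A$ the $2\times2$ identity and $x_o=(1,1)^T$.

**Lemma 2.** Let $i$ be the unique lightest atom of $I$, and assume (3) with $c=w$. Let $I_0\subset I$ contain $i$, with no two distinct members meeting, and put $D=N(I_0)$. Suppose that $|u_r|<1$ outside $D$, and that the atoms of $I\setminus I_0$ are independent once the rows in $D$ are deleted. Then $x_o$ is recovered in closed form. ⋄

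*Proof:* Let $z$ be supported in $I$. If $Az$ vanishes outside $D$, then $z$ is supported in $I_0$ and $\|Az\|_1=\sum_lw_l|z_l|$. In particular the atoms of $I$ are independent, and $\delta=u/w$ gives property 1.

Now maximize $s^Tz$ over the $z$ supported in $I$ with $\|Az\|_1\le\rho$. We have

$$w\,s^Tz=u^TAz\le\|Az\|_1\le\rho.$$

Equality throughout requires $Az$ to vanish outside $D$, and then $w\,s^Tz=\sum_lw_l|z_l|=\rho$. The unique maximizer is thus $z^*=\rho s_ie_i/w$.

For $\rho\le\rho_o$, Lemma 1 applies to $x_o-z^*$. It shows that $x_o-x$ is a maximizer for every optimum $x$, which gives property 2.

Finally, for any $\rho$, let $x$ be an optimum with sign vector $s$. Then $x_o-x$ is a local maximizer of the same convex problem, so it equals $z^*$. But $x_o-z^*$ has sign vector $s$ only if $\rho<\rho_o$. ⋄

## 3. RECOVERY CONDITIONS

### 3.1 An explicit condition on the sparsity

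Let $d$ be a multiple of 20 and let $\Lambda\ge2$. We call $A$ a *graded expander*, with parameters $(d,K,\Lambda)$, if its weights are distinct and the following hold.

- **(A1)** Each $a_j$ has $d$ non-zero entries, all of absolute value $w_j/d$.
- **(A2)** $|N(S)|\ge\frac{19}{20}d|S|$ whenever $|S|\le K$.
- **(A3)** Each atom meets at most $\Lambda$ atoms, itself included. Of any two of these, one is at least twice as heavy as the other.

Condition (A2) is the usual lossless expansion. Once the degrees are bounded, (A3) is only a matter of scaling the columns.

**Theorem 1.** Let $A$ be a graded expander and $b=Ax_o+g$. Suppose that the support $E$ of $g$ satisfies $|E\cap N_j|\le d/20$ for all $j$, and that

$$|I|+|E|\le K\Lambda^{-p-1},\qquad p=\lceil\log_{16}(3R)\rceil. \tag{5}$$

(i) If $g=0$, then $x_o$ is recovered in closed form.

(ii) Whatever the size of the entries of $g$, every optimum of (1) has the support and signs of $x_o$ when

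$$\|g\|_1<\rho<\|g\|_1+\tfrac9{10}\min_{i\in I}w_i|x_{o,i}|.\qquad\diamond \tag{6}$$

*Proof:* We fix the dual vector on the corrupted rows and on the rows of the lightest atoms of $I$. We then complete it strictly inside the cube.

*Step 1: the fixed rows.* Put

$$I_0=\{l\in I:w_l<2w\},\qquad D=E\cup N(I_0),\qquad J=[m]\setminus I_0.$$

By (A3), no atom meets two members of $I_0$. In particular these members have disjoint supports. Since (5) gives $K\ge2$, (A2) shows that two distinct atoms share at most $d/10$ rows. Hence

$$|N_j\cap D|\le 3d/20\qquad(j\in J). \tag{7}$$

*Step 2: completion.* Suppose we are given $c\in[9w/10,w]$ and $u^0\in[-1,1]^D$ with $a_l^Tu^0=cs_l$ for $l\in I_0$. We extend $u^0$ to a vector $u$ that satisfies (3), with $|u_r|<1$ outside $D$.

Let $T_0$ consist of the atoms of $J$ that belong to $I$ or have a non-zero row in $D$. Let $T_{t+1}$ consist of the atoms of $J$ that meet a member of $T_t$. These sets increase with $t$. A row belongs to at most $\Lambda$ atoms, so $|T_0|\le\Lambda(|I|+|E|)$. By (5), the set $T=T_p$ has at most $K$ elements.

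By (A2) and Hall's theorem, we can assign to each $j\in T$ a subset of $N_j$ of size $19d/20$, these subsets being disjoint. Remove from them the rows in $D$, and call the results $P_j$. By (7), $|P_j|\ge16d/20$. For $v\in\mathbb R^T$ define

$$u_r=\begin{cases}u^0_r,&r\in D,\\ v_j\operatorname{sign}(a_{rj}),&r\in P_j,\ j\in T,\\ 0,&\text{otherwise.}\end{cases}$$

For $j\in T$ we can write $a_j^Tu/w_j=\nu_j+(Mv)_j$, where $\nu_j$ is the contribution of $D$. We have $|\nu_j|\le3/20$, and $\nu_j=0$ outside $T_0$. The entry $M_{jl}$ vanishes unless $j$ meets $l$, and

$$M_{jj}\ge\frac{16}{20},\qquad\sum_{l\ne j}|M_{jl}|\le\frac1{20}. \tag{8}$$

Thus $M$ is invertible. Its entries are inner products of the vectors $a_j/w_j$ with vectors that vanish on $D$. The atoms of $T$, which include those of $I\setminus I_0$, are therefore independent once $D$ is deleted.

Choose $v$ so that $(Mv)_j=cs_j/w_j-\nu_j$ on $T$. Then $a_j^Tu=cs_j$ on $T\cup I_0$. Since $w_j\ge2w$ on $I\setminus I_0$, the right sides are at most $13/20$ in absolute value. By (8), $\|v\|_\infty\le13/15<1$.

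It remains to treat the atoms outside $T\cup I_0$, which may be very heavy. Put $T_{-1}=\emptyset$, and let $\mu_t$ be the maximum of $|v_j|$ over $T\setminus T_{t-1}$, or zero if this set is empty. Let $1\le t\le p$ and $j\in T\setminus T_{t-1}$. Then $(Mv)_j=0$, and $j$ meets no member of $T_{t-2}$. By (8), $\mu_t\le\mu_{t-1}/16$, so $\mu_p\le16^{-p}$.

An atom $j\in J\setminus T$ has no non-zero row in $D$ and meets no member of $T_{p-1}$. Hence $|a_j^Tu|\le w_j16^{-p}\le w/3$. As $a_j^Tu=0$ on $T\setminus I$, we have shown that

$$|a_j^Tu|\le w/3<c\qquad(j\notin I). \tag{9}$$

*Step 3: exact data.* Take $c=w$ and $u^0_r=s_l(w/w_l)\operatorname{sign}(a_{rl})$ for $r\in N_l$, $l\in I_0$. Step 2 provides the hypotheses of Lemma 2, and (i) follows.

*Step 4: gross errors.* Consider the problem

$$\max_z\ s^Tz\quad\text{s.t.}\quad\operatorname{supp}z\subset I_0,\quad\|g+Az\|_1\le\rho. \tag{10}$$

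The atoms of $I_0$ have disjoint supports, and each has at most a twentieth of its weight on $E$. For $z$ supported in $I_0$ this gives

$$\|g+Az\|_1\ge\|g\|_1+\tfrac9{10}\sum_lw_l|z_l|.$$

By (6), $x_o-z$ has sign vector $s$ for every feasible $z$.

The feasible set is compact and $z=0$ is strictly feasible. So (10) has a maximizer $z^*$, with $s^Tz^*>0$, and a Lagrange multiplier. This multiplier is non-zero because $s$ does not vanish on $I_0$. Call it $1/c$. There is then $u^0\in[-1,1]^n$ with

$$a_l^Tu^0=cs_l\ \ (l\in I_0),\qquad (u^0)^T(g+Az^*)=\|g+Az^*\|_1=\rho.$$

Only the entries of $u^0$ in $D$ enter these relations. The first gives $c\le w$. Some $l\in I_0$ has $s_lz^*_l>0$, and the second relation then gives $u^0_r=s_l\operatorname{sign}(a_{rl})$ on $N_l\setminus E$. Hence $c\ge9w_l/10\ge9w/10$.

Apply Step 2 to the restriction of $u^0$ to $D$, and Lemma 1 to $x_o-z^*$. Every optimum $x$ of (1) is supported in $I$, and $A(x_o-x)$ vanishes outside $D$. By the independence found in Step 2, $x_o-x$ is supported in $I_0$. It is thus feasible in (10), and $x$ has sign vector $s$. ⋄

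The margin in (9) also limits the effect of dense noise. Assume (5) with $|E|$ omitted, and let $g$ be any vector with $\|g\|_1\le\rho\le\rho_o$. The point (4), taken at $\rho-\|g\|_1$, is feasible. With the vector $u$ of Step 3, every optimum $x$ therefore satisfies

$$w\|x_o\|_1-\rho-\|g\|_1+\tfrac23w\sum_{j\notin I}|x_j|\ \le\ w\|x\|_1\ \le\ w\|x_o\|_1-\rho+\|g\|_1.$$

The spurious components have total size at most $3\|g\|_1/w$, a bound that does not involve $\rho$.

### 3.2 Sparsity proportional to the dimension

**Theorem 2.** Fix an integer $\beta\ge2$. There are $\gamma>0$ and graded expanders of arbitrarily large size, with integer entries and $m\ge\beta n$, for which (5) holds whenever

$$|I|+|E|\le\gamma n.$$

One can require either of the following.

(a) The dictionaries are computable in deterministic polynomial time.

(b) $m=\beta n$, $R\le\exp(C\beta)$ and $\gamma\ge\beta^{-C\beta}$, with $C$ an absolute constant. ⋄

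*Proof:* Suppose a 0/1 matrix satisfies (A1) and (A2), and each atom meets at most $\Lambda$ atoms. Suppose also that $\chi:[m]\to[L]$ gives different colours to any two distinct atoms that meet a common atom. Multiply column $j$ by

$$3^{\chi(j)}(2m+j).$$

The weights become distinct, atoms of different colours have weights in ratio above 2, and $R<3^L$. The result is a graded expander with $p=O(L)$. It suffices to obtain $K$ proportional to $n$, with $\Lambda$ and $L$ bounded.

(a) We use the theorem of Capalbo, Reingold, Vadhan and Wigderson [4], as stated in [5, Theorem 2]. Given $\epsilon>0$ and an open interval of positive ratios, there are constants $d_0$ and $\eta>0$ and an infinite, polynomial-time computable family of $n_0\times m$ 0/1 matrices with the following properties. The ratio $n_0/m$ lies in the interval, each column has $d_0$ ones, and $|N(S)|\ge(1-\epsilon)d_0|S|$ for $|S|\le\eta m$.

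Take $\epsilon=1/20$ and $1/(80\beta)<n_0/m<1/(40\beta)$. As in [6], split each row into the fewest rows having at most $\Delta=80\beta d_0$ ones. No $|N(S)|$ decreases, and there are at most $n_0+d_0m/\Delta\le2n_0$ rows. Then repeat every row 20 times.

We obtain $d=20d_0$, $n\le m/\beta$, $K=\eta m$ and $\Lambda=d_0\Delta$. Each atom must differ in colour from fewer than $\Lambda^2$ others, so greedy colouring works with $L=\Lambda^2$.

(b) Let $d=40$ and $\Delta=40\beta$, and let $Y$ be a large integer. Index the rows by $(\tau,y)\in\mathbb Z_d^\Delta\times[Y]$. For $t\in[\Delta]$, let $G_t$ be the subgroup of $\mathbb Z_d^\Delta$ generated by the vector with 0 in position $t$ and 1 elsewhere. It has $d$ elements.

For each $t$ and each coset of $G_t$, create $Y$ atoms of *type* $t$. For each $\tau$ in the coset, match these atoms to the rows $(\tau,\cdot)$ by a uniform random bijection, all bijections being independent. Give them the colour $(t,\tau_t)$, which is constant on the coset. We have $n=d^\Delta Y$ and $m=\beta n$.

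Each row belongs to one atom of each type. So an atom of type $t$ meets no other atom of that type. For $t'\ne t$ it meets $d$ atoms of type $t'$. Their colours are distinct, because $\tau_{t'}$ takes all $d$ values on a coset of $G_t$. We may thus take $\Lambda=L=d\Delta$.

For (A2), expose one by one the $dq$ rows of a given set of $q\le Y/2$ atoms. Given the past, each repeats an earlier row with probability at most $2dq/Y$. A violation of (A2) needs more than $2q$ repetitions. The probability of a violation by some set of size $q$ is at most

$$\binom mq\binom{dq}{2q}\Big(\frac{2dq}Y\Big)^{2q}\le\Big(\frac{21d^4mq}{Y^2}\Big)^q.$$

These bounds sum to at most $1/3$ over

$$1\le q\le K=\frac{Y^2}{84d^4m}=\frac{n}{84\beta d^{2\Delta+4}}.$$

A suitable matrix therefore exists. Since $\Delta$, $\Lambda$, $L$ and $p$ are $O(\beta)$, the bounds on $R$ and $\gamma$ follow. ⋄

The order $n$ is optimal, since (2) requires $|I|\le n$. Nor can $\gamma$ be made independent of $\beta$. Indeed, (2) implies that $x_o$ minimizes $\|x\|_1$ subject to $Ax=Ax_o$. If this holds for all $2q$-sparse vectors, with $n<m$ and $2q<m$, then $n\ge q\ln(m/(4q))/\ln9$ by [7, Lemma 2.4].

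## 4. NONNEGATIVE REPRESENTATIONS

The last obstruction disappears when $x_o\ge0$. The criterion is still (1), with no sign constraint added.

**Theorem 3.** For all $k\ge1$ and $m\ge2$, there is a nonnegative $n\times m$ dictionary with

$$n\le64k\Big\lceil\frac{\log m}{\log(7k)}\Big\rceil$$

for which every nonnegative $x_o$ with $|I|\le k$ is recovered in closed form from exact data. ⋄

### 4.1 The building block

Let $\kappa$ be the power of two with $2k\le\kappa<4k$, and put $Q=4\kappa-1$. Identify $[Q]$ with the non-zero vectors of a binary vector space of size $4\kappa$, and set $H_\sigma=\{y:\sigma\cdot y=1\}\subset[Q]$. Then

$$|H_\sigma|=2\kappa,\qquad|H_\sigma\cap H_\alpha|=\kappa\quad(\sigma\ne\alpha).$$

From now on the labels $\sigma,\alpha\in[Q]$ are read as integers. Put $C_\sigma=H_\sigma\cup\{Q+\sigma\}$, and let $V_\alpha$ be the space of vectors of $\mathbb R^{2Q}$ that vanish on $C_\alpha$.

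**Lemma 3.** For any labelling $\chi:[m]\to[Q]$, there are vectors $\phi_j\in(-1,1)^{2Q}$, supported in $C_{\chi(j)}$, with the following properties. For every label $\alpha$ and every set $S$ of at most $k$ indexes whose labels differ from $\alpha$:

(a) the map $v\mapsto(\phi_j^Tv)_{j\in S}$ sends $V_\alpha$ onto $\mathbb R^S$;

(b) some $v\in V_\alpha$ has $\phi_j^Tv=0$ on $S$, and $\phi_j^Tv<0$ for all $j\notin S$ with $\chi(j)\ne\alpha$. ⋄

*Proof:* Put $\psi_{\sigma,0}=e_{Q+\sigma}/2$. For $1\le t\le2k$ choose $\psi_{\sigma,t}$ supported in $H_\sigma$, the entries on these supports being algebraically independent. For a small $\xi>0$ let

$$\phi_j=\sum_{t=0}^{2k}(\xi j)^t\,\psi_{\chi(j),t}.$$

These vectors have the required supports, and their entries lie in $(-1,1)$ once $\xi$ is small.

Fix $\alpha$ and $S$, and let $k_\sigma$ count the members of $S$ with label $\sigma$. There are at most $2k$ vectors $\psi_{\sigma,t}$ with $1\le t\le2k_\sigma$. Each has $\kappa\ge2k$ non-zero positions outside $H_\alpha$, so we can select a different such position for each. The corresponding minor is a non-zero integer polynomial in the entries, and hence does not vanish. The vectors $\psi_{\sigma,0}$ occupy separate positions. It follows that the forms

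$$v\mapsto\psi_{\sigma,t}^Tv\qquad(\sigma\ne\alpha,\ 0\le t\le2k_\sigma)$$

are independent on $V_\alpha$.

Let $f=(f_\sigma)_{\sigma\ne\alpha}$ be a family of polynomials $f_\sigma(X)=\sum_{t=0}^{2k_\sigma}f_{\sigma,t}X^t$. A fixed right inverse for these forms gives $v\in V_\alpha$, linear in $f$, with

$$\psi_{\sigma,t}^Tv=\xi^{2k_\sigma-t}f_{\sigma,t}\qquad(0\le t\le2k_\sigma).$$

Its norm is $O(\|f\|)$, uniformly for $\xi\le1$. For an index $j$ of label $\sigma\ne\alpha$ we get

$$\xi^{-2k_\sigma}\phi_j^Tv=f_\sigma(j)+O(\xi\|f\|). \tag{11}$$

By interpolation, the map $f\mapsto(f_{\chi(j)}(j))_{j\in S}$ is onto. For small $\xi$ the left side of (11), restricted to $S$, is therefore onto as well, with a uniformly bounded right inverse. This proves (a).

For (b), start from

$$f_\sigma(X)=-\prod_{j\in S,\ \chi(j)=\sigma}(X-j)^2.$$

The left side of (11) is then $O(\xi)$ on $S$, and at most $-1+O(\xi)$ at the other indexes concerned. A change of $f$ of size $O(\xi)$ makes it exactly zero on $S$ and keeps the other values negative.

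There are finitely many pairs $(\alpha,S)$, so one $\xi$ serves for all. ⋄

### 4.2 The dictionary and its dual vectors

*Proof of Theorem 3:* Let $h=\lceil\log m/\log Q\rceil$. Identify the indexes $j\in[m]$ with the first $m$ words $(j_1,\dots,j_h)\in[Q]^h$ in lexicographic order. For each level $\ell\in[h]$, Lemma 3 with $\chi(j)=j_\ell$ gives vectors $\phi_j^\ell$.

Let $\omega_\sigma\in\mathbb R^{2Q}$ equal 1 on $H_\sigma$, equal $\sigma$ at position $Q+\sigma$, and vanish elsewhere. For a small $\theta>0$, form $a_j$ by stacking the scalar 1 and the blocks

$$\tfrac12\theta^\ell(\omega_{j_\ell}+\phi_j^\ell),\qquad\tfrac12\theta^\ell(\omega_{j_\ell}-\phi_j^\ell),\qquad\ell=1,\dots,h.$$

There are $1+4Qh$ rows. As $7k\le Q<16k$, this is within the stated bound. Both blocks of level $\ell$ are positive on $C_{j_\ell}$ and zero elsewhere, so

$$w_j=1+\sum_\ell\theta^\ell(2\kappa+j_\ell).$$

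For small $\theta$, the weights increase strictly with $j$ and are less than 2.

Fix $I$ with $|I|\le k$. Its lightest atom is $i=\min I$. For each $\ell$, write $\alpha=i_\ell$ and define $y^\ell\in\mathbb R^{2Q}$ by

$$y^\ell_r=\begin{cases}1,&r\in C_\alpha,\\ 1-1/(2\kappa),&r\in[Q]\setminus H_\alpha,\\ (\alpha+\frac12)/\sigma,&r=Q+\sigma,\ \sigma>\alpha,\\ 0,&r=Q+\sigma,\ \sigma<\alpha.\end{cases}$$

Outside $C_\alpha$ its entries lie in $[0,1-1/(2Q)]$. The product $\omega_\sigma^Ty^\ell$ equals $2\kappa+\alpha$ for $\sigma\ge\alpha$, and $2\kappa-\frac12$ for $\sigma<\alpha$.

Form $u$ by stacking the scalar 1 and the blocks $y^\ell+v^\ell$, $y^\ell-v^\ell$, with $v^\ell\in V_{i_\ell}$ still to be chosen. Then

$$a_j^Tu-w_i=-\eta_j+\sum_\ell\theta^\ell(\phi_j^\ell)^Tv^\ell,\qquad\eta_j=\sum_{\ell:\,j_\ell<i_\ell}\theta^\ell\big(i_\ell+\tfrac12\big)\ge0. \tag{12}$$

The product $(\phi_j^\ell)^Tv^\ell$ is zero whenever $j_\ell=i_\ell$.

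For $j\in I\setminus\{i\}$, let $\ell(j)$ be the first level at which $j$ differs from $i$. There $j$ has the larger digit, so $\eta_j=O(\theta^{\ell(j)+1})$.

Apply Lemma 3 at level $\ell$, with $\alpha=i_\ell$ and $S=\{j\in I:j_\ell\ne i_\ell\}$. By (a), there is $\tilde v^\ell\in V_{i_\ell}$ of norm $O(\theta)$ such that, for $j\in S$,

$$(\phi_j^\ell)^T\tilde v^\ell=\begin{cases}\theta^{-\ell}\eta_j,&\ell(j)=\ell,\\0,&\text{otherwise.}\end{cases}$$

Let $v^\ell$ be $\tilde v^\ell$ plus $\sqrt\theta$ times the vector given by (b). That vector does not depend on $\theta$. For small $\theta$ we thus have $\|v^\ell\|_\infty<1/(2Q)$, and $(\phi_j^\ell)^Tv^\ell<0$ for all $j\notin I$ with $j_\ell\ne i_\ell$.

It follows that $u=1$ on $N_i$ and $|u_r|<1$ elsewhere. By (12), $a_j^Tu=w_i$ on $I$ and $a_j^Tu<w_i$ outside $I$. The first row gives $a_j^Tu\ge1-(w_j-1)>0$ for all $j$. Hence (3) holds with $c=w_i$.

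Finally, let $j\in I\setminus\{i\}$. Property (a) at level $\ell(j)$ gives a vector, with blocks $(v,-v)$ at that level and zero elsewhere, that vanishes on $N_i$ and is orthogonal to all atoms of $I$ except $a_j$. The atoms of $I\setminus\{i\}$ are therefore independent once $N_i$ is deleted.

Lemma 2 applies with $I_0=\{i\}$. There are finitely many supports, so one $\theta$ serves for all. ⋄

For $k\le m\le k^{O(1)}$, the bound is $O(k)$, which is optimal since (2) forces $n\ge k$. It is also of optimal order for fixed $k$. Indeed, if $a_i$ and $a_j$ have the same sign vector and $w_i\le w_j$, every minimizer in (2) for $x_o=e_i$ gives $a_j^T\delta=w_j/w_i\ge1$. So $m\le3^n$.

## 5. SCOPE OF THE RESULTS

### 5.1 The role of the weights

Suppose that $A\ge0$ has equal weights and that $x_o\ge0$. The constant vector $1/w$ is a minimizer in (2), and every minimizer equals $1/w$ on $N(I)$. Condition (2) thus fails as soon as $N_j\subset N(I)$ for some $j\notin I$.

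If $m>n$, some atom has no row to itself. When each atom has $d$ non-zero entries, that atom is covered by at most $d$ others. So without their grading, the matrices of Theorem 2 violate (2) at sparsity at most $d$, a constant.

The next result holds for every dictionary. It shows that the exponential spread of the weights in Theorem 2(b) is necessary for the closed form.

**Proposition 1.** Let $2\le k\le m$. If every $x_o$ with $|I|\le k$, of arbitrary signs, is recovered in closed form, then

$$R\ge\exp(m/n-1)\qquad\text{and}\qquad k\le8n^2/m.\qquad\diamond$$

*Proof:* The weights are distinct, since every pair has a unique lightest atom. Let $w_i<w_l$, and let $u^\pm=w_i\delta^\pm$, where $\delta^\pm$ is given by property 1 for $x_o=e_i\pm e_l$. Both vectors $u^\pm$ equal $\operatorname{sign}(a_i)$ on $N_i$. Hence

$$2w_i=a_l^T(u^+-u^-)\le2\Big(w_l-\sum_{r\in N_i}|a_{rl}|\Big).$$

For $r\in N_i$ this gives $|a_{rl}|/w_l\le1-w_i/w_l\le\ln(w_l/w_i)$.

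Take a set $S$ of atoms whose weights are within a factor $R'$ of one another. In row $r$, order by weight those that have a non-zero entry. The first contributes at most 1 to $\sum_{l\in S}|a_{rl}|/w_l$, and the bounds for the others telescope. Summing over the rows gives

$$|S|\le n(1+\ln R').$$

With $S=[m]$, this is the first claim.

It also shows that the number $m_t$ of weights in $[2^t,2^{t+1})$ is at most $2n$. Choose a set $S_t$ of $\min(m_t,k)$ such atoms. We claim that the atoms of all the $S_t$, for $t$ in one residue class modulo 4, are jointly independent.

Otherwise $\sum_tAz_t=0$, with $z_t$ supported in $S_t$ and not all zero. Let $t$ maximize $Z_t=2^{t/2}\|z_t\|_1$. The vector $\delta$ for $x_o=z_t$ satisfies $|a_j^T\delta|\le\min(1,2^{-t}w_j)$ for all $j$. Multiplying the relation by $\delta^T$ gives

$$Z_t\le\sum_{t'>t}2^{(t-t')/2}Z_{t'}+2\sum_{t'<t}2^{(t'-t)/2}Z_{t'}<\Big(\frac13+\frac23\Big)Z_t,$$

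the last inequality being strict because the sums are finite. This is a contradiction.

Thus $\sum_t\min(m_t,k)\le4n$. Since $k\le n$, we have $m_t\le(2n/k)\min(m_t,k)$, and so $m\le8n^2/k$. ⋄

### 5.2 Relations to previous works

The closest results are [1] and [3]. Both assume properties of a least-norm dual vector attached to the given signal, and [3] examines the dependence on sparsity numerically. They apply to general dictionaries, and [3] allows small dense noise. Our theorems concern particular dictionaries, and prove the dual condition for all supports at once. We know of no earlier guarantee that (2) holds for all vectors of sparsity beyond order $\sqrt n$ when $m\ge2n$.

For least squares and Gaussian dictionaries, Wainwright [8] found the threshold $n\approx2k\log(m-k)$ for recovering the signs of one fixed vector. Uniform error bounds are known for expanders [9], and for penalized criteria with an $\ell_1$ residual [10]. Such bounds do not exclude small spurious components in the optimum of (1).

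Several of our tools are borrowed. Hall matchings in an expander were used to build dual witnesses for linear programming decoding in [11]. The geometric decay in Step 2 is a classical property of sparse diagonally dominant systems. Squared polynomials are the standard certificates for nonnegative recovery [12, 13]. Perturbing the entries of a sparse matrix to secure independence appears in [14]. What we add is the grading of the weights, which forces the minimum in (2) to equal $1/w$ and leaves enough dual coordinates free to meet all the other constraints.

## 6. CONCLUDING REMARKS

On graded expanders, the $\ell_1$–$\ell_1$ criterion has an explicit sparsity condition and, for exact data, an explicit optimum. At fixed redundancy the condition can admit a number of atoms proportional to the dimension. For nonnegative vectors, a second construction reaches the same order at polynomial redundancy.

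These results concern orders of growth. The constant $\gamma$ is very small, and the scales $\xi$ and $\theta$ of Section 4 have not been quantified. We do not claim exact support recovery under dense noise. Proposition 1 also shows that, for arbitrary signs and $m\ge n^{3/2}$, the closed form cannot go beyond $k=O(\sqrt n)$. We leave open whether condition (2) itself can do so.
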